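# Deep Convolutional Networks as Gaussian Processes under Necessary and Sufficient Tail Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which i.i.d. weight priors make a deep convolutional network with many channels a Gaussian process (GP). For Lipschitz nonlinearities, with or without residual connections, a variance-normalised prior gives the usual limit in every layer if and only if it satisfies Lindeberg's condition. Convergence then holds in the space of continuous functions. Thus finite variance suffices, where the best previous theorem needs more moments than the input has dimensions. For ReLU networks with symmetric weights of infinite variance, all layers have GP behaviour if and only if the weight law is in the domain of attraction of the normal law. The kernel need not be the usual one. We give an exact criterion for when it is, and compute the new kernel produced by Student weights with two degrees of freedom.

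## 1 Introduction

Garriga-Alonso, Rasmussen and Aitchison (2019) proved that a convolutional neural network (CNN), residual or not, converges to a GP as its numbers of channels grow. Their theorem assumes Gaussian weights and concerns finitely many inputs at a time. For sums of independent variables, the exact conditions for a Gaussian limit are classical. This suggests asking for the exact conditions in a deep network.

The closest result known to us is due to Bassetti and De Palma (2026). For Lipschitz nonlinearities, they obtain convergence at finitely many inputs from a moment of order greater than 2. For convergence as a random function, the order must also exceed the input dimension, which is 784 for MNIST.

We first remove both moment assumptions. Lindeberg's condition is necessary and sufficient, and convergence as a function needs nothing further (Theorem 1). The input set may even be infinite-dimensional.

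We then go below finite variance, where depth has a new effect. A layer with $n$ channels has about $n^2$ weights, but a typical channel sees only about $n$ of them. A vanishing fraction of the channels receive one very large weight and become amplified copies of earlier channels. These channels can carry a positive fraction of the layer's energy. We show that they change the kernel but preserve Gaussianity (Theorem 3).

## 2 GP behaviour under Lindeberg's condition

### 2.1 A convolutional network prior

Inputs range over a compact metric space $\mathcal X$. Layer $\ell$ has $C_\ell$ channels $a_i^\ell:\mathcal X\to\mathbb R^{P_\ell}$, where $P_\ell$ is the number of locations. The depth $L$, the $P_\ell$, the filter sizes and $C_{L+1}$ are fixed. The hidden channel numbers $C_1(n),\dots,C_L(n)$ tend to infinity at arbitrary relative speeds. For $1\le\ell\le L$,

$$
a_i^{\ell+1}(X)=\big[a_i^{\ell'}(X)\big]+b_i\mathbf 1+\sum_{j=1}^{C_\ell}\sum_{f=1}^{k}U_{ijf}\,\phi_f\big(a_j^\ell(X)\big).\tag{1}
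$$

The bracket is an optional skip connection from a layer $1\le\ell'\le\ell$ of the same shape. The index $f$ runs over the $k$ elements of the filter. We omit the layer index on $k$, $b$, $U$ and $\phi_f$.

The maps $\phi_f:\mathbb R^{P_\ell}\to\mathbb R^{P_{\ell+1}}$ are Lipschitz, so average and max pooling are allowed. An ordinary convolution has $\phi_f=S_f\phi$. Here $\phi$ acts entrywise, and each row of the matrix $S_f$ selects one location, or is zero in the case of padding.

The first-layer channels are independent copies of a process $Z^1$ that does not depend on $n$. It is of one of two kinds.

- **(F1)** $\mathcal X$ is a compact set of images $X=(x_1,\dots,x_{C_0})\in\mathbb R^{C_0\times P_0}$, and $Z^1(X)=b\mathbf 1+\sum_{j,f}U_{jf}S_fx_j$. The coefficients are independent and centred, with finite variance.
- **(F2)** $Z^1$ is any centred GP with continuous paths on $\mathcal X$.

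All parameters are independent, and $b_i\sim\mathcal N(0,\sigma_b^2)$ with $\sigma_b\ge0$. In this section $U_{ijf}=\sigma_wW_{ijf}/\sqrt{C_\ell}$ with $\sigma_w>0$. The $W_{ijf}$ are copies of a variable $W$ with mean 0 and variance 1, whose law may depend on $\ell$ and $n$.

The candidate limit is $Z^{\ell+1}=[Z^{\ell'}]+\Gamma^{\ell+1}$, where $\Gamma^{\ell+1}$ is an independent centred GP with covariance

$$
\sigma_b^2+\sigma_w^2\sum_f\mathbb E\,\phi_f(Z^\ell(X))\,\phi_f(Z^\ell(X'))^\top .\tag{2}
$$

The scalar $\sigma_b^2$ is added to every entry. With a Gaussian first convolution, (2) gives the ConvNet and ResNet kernels of Garriga-Alonso et al.

**Theorem 1.** *Consider the following statements.*

1. *For every $1\le\ell\le L$ and $\varepsilon>0$, $\ \mathbb E\,W^2\mathbb 1\{|W|>\varepsilon\sqrt{C_\ell}\}\to0$.*
2. *Any fixed number of channels, taken jointly over all layers, converge to independent copies of $(Z^1,\dots,Z^{L+1})$ in finite-dimensional distributions.*
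3. *The same convergence holds in law in the space of continuous functions on $\mathcal X$ with the uniform norm.*

*Then $1\Rightarrow3\Rightarrow2$. If the sum in (2) is not identically zero in any layer, the three statements are equivalent.*

Statement 1 holds for every fixed law with finite variance. It also holds for sparse priors that keep each Gaussian weight with probability $p$, provided $pC_\ell\to\infty$. We prove $1\Rightarrow3$ below, and $2\Rightarrow1$ in Appendix A.1.

### 2.2 Argument at finitely many inputs

Assume statement 1. Fix finitely many inputs, and stack each channel's values into one vector. We prove statement 2 layer by layer, together with uniform integrability of $|a_1^\ell|^2$.

**Induction base case.** The first-layer channels are independent, with a fixed square-integrable law.

**Induction step.** The channels of layer $\ell$ are exchangeable, and any two are asymptotically independent. So the average of a bounded continuous function over the channels has the correct limiting mean and vanishing variance. Uniform integrability extends this to

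$$
\frac1{C_\ell}\sum_jF(a_j^\ell)\to\mathbb EF(Z^\ell)\quad\text{in }L^1\tag{3}
$$

for every continuous $F$ of at most quadratic growth.

Put $h_{jf}=\sigma_w\phi_f(a_j^\ell)$. Given the first $\ell$ layers, the double sum in (1) has independent centred terms $W_{ijf}h_{jf}/\sqrt{C_\ell}$. By (3), its conditional covariance converges to the second term of (2). For any $t>0$, its expected Lindeberg sum at level $\varepsilon$ is at most

$$
\sum_f\Big(\mathbb E|h_{1f}|^2\mathbb 1\{|h_{1f}|>t\}+t^2\,\mathbb EW^2\mathbb 1\{|W|>\varepsilon\sqrt{C_\ell}/t\}\Big).
$$

This vanishes on letting $n\to\infty$ and then $t\to\infty$. By Lindeberg's theorem, the conditional characteristic function converges in probability to a deterministic Gaussian one. The sums for different $i$ are conditionally independent. Their limits are therefore independent of each other and of the earlier layers.

The skip term, the bias and the double sum are orthogonal in $L^2$, so $\mathbb E|a_1^{\ell+1}|^2\to\mathbb E|Z^{\ell+1}|^2$. With convergence in law, this gives uniform integrability and closes the induction.

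### 2.3 Uniformity in the input

Write $\operatorname{osc}_\delta F=\sup_{d(X,X')\le\delta}|F(X)-F(X')|$. The next lemma gives tightness, and so completes $1\Rightarrow3$.

**Lemma 2.** *Fix $v<\infty$. Consider all networks (1) with the given maps, skip connections and first layer. Allow any channel numbers, any independent biases, and any independent centred weights with $\sum_{j,f}\mathbb EU_{ijf}^2\le v$ for every $i$. Let $\omega_\ell(\delta)$ be the supremum of*

$$
\mathbb E\operatorname{osc}_\delta\Big(\sum_ic_ia_i^\ell\Big)
$$

*over these networks and all deterministic $c$ with $\sum_ic_i^2\le1$. Then $\omega_\ell(\delta)\to0$ as $\delta\to0$.*

We use three standard facts (Ledoux and Talagrand, 1991).

- *Symmetrisation.* Let the $V_j$ be independent and centred, let the $\gamma_j$ be independent standard normals, and let the $\psi_j$ be fixed vectors. For any seminorm, $\mathbb E\|\sum V_j\psi_j\|\le\sqrt{2\pi}\,\mathbb E\|\sum\gamma_jV_j\psi_j\|$.
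- *Sudakov–Fernique.* If the increment variances of one centred GP are at most those of another, so is its expected supremum.
- *Concentration.* If $Y_1,\dots,Y_N$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max Y_i\le\max\mathbb EY_i+\sigma\sqrt{2\log N}$.

**Induction base case.** Under (F1), $\sum c_ia_i^1$ is affine in $X$ with coefficients of bounded variance, so $\omega_1(\delta)=O(\delta)$. Under (F2), it has the law of $|c|Z^1$. The supremum of $|Z^1|$ is integrable by Fernique's theorem, so dominated convergence applies.

**Induction step.** Biases do not contribute to the oscillation, and the skip term contributes at most $\omega_{\ell'}(\delta)$. It remains to treat one filter element $f$ and one coordinate $\psi$ of $\phi_f$. The corresponding process is $\sum_jV_j\psi(a_j^\ell)$, where $V_j=\sum_ic_iU_{ijf}$. The $V_j$ are centred, independent of each other and of layer $\ell$, and satisfy $\sum_j\mathbb EV_j^2\le v$.

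Let $\lambda$ be the Lipschitz constant of $\psi$. Condition on $V$ and on layer $\ell$, and consider the GPs

$$
\Phi(X)=\sum_j\gamma_jV_j\,\psi(a_j^\ell(X)),\qquad
\tilde\Phi(X)=\lambda\sum_{\nu=1}^{P_\ell}\sum_j\gamma_{j\nu}V_j\,a_{j,\nu}^\ell(X).
$$

By symmetrisation it suffices to bound $\mathbb E\operatorname{osc}_\delta\Phi$. The increment variances of $\Phi$ are at most those of $\tilde\Phi$.

Cover $\mathcal X$ by $N(\eta)$ sets of diameter at most $\eta$. For each ordered pair $A,B$ of these sets, let

$$
Y_{AB}=\sup\{\Phi(X)-\Phi(X'):X\in A,\ X'\in B,\ d(X,X')\le\delta\},
$$

omitting empty suprema. Sudakov–Fernique gives

$$
\mathbb E_\gamma Y_{AB}\le\mathbb E_\gamma\sup_A\Phi+\mathbb E_\gamma\sup_B(-\Phi)\le2\,\mathbb E_\gamma\operatorname{osc}_\eta\tilde\Phi .
$$

The Lipschitz constant of $Y_{AB}$ in $\gamma$ is at most the largest standard deviation of the increments involved. This is at most $\sqrt{\pi/2}\,\mathbb E_\gamma\operatorname{osc}_\delta\tilde\Phi$. Hence

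$$
\mathbb E_\gamma\operatorname{osc}_\delta\Phi\le2\,\mathbb E_\gamma\operatorname{osc}_\eta\tilde\Phi+\sqrt{2\pi\log N(\eta)}\;\mathbb E_\gamma\operatorname{osc}_\delta\tilde\Phi .
$$

Conditioning instead on $\gamma$ and $V$ shows that $\mathbb E\operatorname{osc}_\delta\tilde\Phi\le\lambda P_\ell\sqrt v\,\omega_\ell(\delta)$. Summing over filter elements and coordinates, we obtain

$$
\omega_{\ell+1}(\delta)\le[\omega_{\ell'}(\delta)]+\text{const}\cdot\Big(\omega_\ell(\eta)+\omega_\ell(\delta)\sqrt{\log N(\eta)}\Big).
$$

Let $\delta\to0$ and then $\eta\to0$. ∎

## 3 The ConvNet kernels of infinite-variance priors

### 3.1 GP behaviour and covariance

We now take $\phi(x)=\max(x,0)$ and $\phi_f=S_f\phi$, with no skip connections. Every location is assumed to read at least one location of the previous layer. The set $\mathcal X$ is a closed ball of images centred at zero. The first layer is as in (F1), with $\mathcal N(0,\sigma_w^2/C_0)$ weights and kernel $K^1$.

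In the later layers,

$$
U_{ijf}=W_{ijf}/\sqrt{s_\ell}.
$$

Here $W$ has a fixed symmetric law that is not concentrated at zero. The *scales* $s_\ell(n)>0$ are deterministic and may be chosen freely.

Let $m(x)=\mathbb E\min(W^2,x)$. By the classical criterion (Feller, 1971, XVII.5), $W$ is in the domain of attraction of the normal law if and only if

$$
x\,\mathbb P(W^2>x)/m(x)\to0\qquad(x\to\infty).\tag{D}
$$

Equivalently, $m$ is slowly varying.

For a kernel $K$, let $Z$ be a centred GP with that kernel, and define

$$
\mathcal AK=\sum_fS_fKS_f^\top,\qquad\mathcal VK(X,X')=\mathbb E\,\phi(Z(X))\phi(Z(X'))^\top .
$$

Powers of $\mathcal A$ denote composition through successive layers. The *standard kernels* obey $K^{\ell+1}=\sigma_b^2+\sigma_w^2\mathcal A\mathcal VK^\ell$.

We say that the network has *GP behaviour* if every subsequence of $n$ has a further subsequence along which the following holds in each layer $\ell\ge2$. Any fixed number of channels converge in law, in the uniform norm, to independent copies of a centred GP. To exclude trivial scales, we require the limiting variances to exceed $\sigma_b^2$ at images with no zero entry.

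**Theorem 3.**

**(a)** *If (D) holds, then for any $C_\ell(n)\to\infty$ there are scales that give GP behaviour. The limiting kernels satisfy*

$$
K^{\ell+1}=\sigma_b^2+\sum_{r=1}^{\ell}\lambda_{\ell r}\,\mathcal A^{\ell-r+1}\mathcal VK^r\tag{4}
$$

*with deterministic $\lambda_{\ell r}\ge0$. Conversely, if $C_1=n$ and some scales give GP behaviour, then (D) holds.*

**(b)** *Let $L\ge2$ and $C_1=\dots=C_L=n$. There are scales for which every layer converges in law, in the uniform norm, to the GP with the standard kernel if and only if*

$$
m(x^2)/m(x)\to1\qquad(x\to\infty).\tag{5}
$$

**(c)** *Let $\mathbb P(W^2>x)\sim1/x$, $C_1=\dots=C_L=n$ and $s_\ell=n\log n/\sigma_w^2$. Then the convergence in (a) holds along the whole sequence. Starting from $J^1=0$, the kernels are*

$$
\begin{aligned}
K^{\ell+1}&=\sigma_b^2+\sigma_w^2\,\mathcal A\big(\mathcal VK^\ell+\tfrac12J^\ell\big),\\
J^{\ell+1}&=\tfrac12\sigma_w^2\,\mathcal A\big(\mathcal VK^\ell+J^\ell\big).
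\end{aligned}\tag{6}
$$

| Weight law | $m(x)$ | Limit |
|---|---|---|
| Finite variance | bounded | GP, standard kernel |
| $\mathbb P(W^2>x)\sim1/(x\log x)$ | $\sim\log\log x$ | GP, standard kernel |
| Student, 2 degrees of freedom | $\sim\log x$ | GP, kernel (6) |
| Student, $\nu<2$ degrees of freedom | $\asymp x^{1-\nu/2}$ | no GP behaviour |

*Table 1: Theorem 3 with equal channel numbers.*

The convergence in (a) and (c) is proved below. The converse in (a) is in Appendix A.1, and (b) is in Appendix A.3.

### 3.2 Tracking the energy of each channel

Define *energies* and normalised channels by

$$
R_j^1=1,\qquad R_i^{\ell+1}=\sigma_b^2+\sum_{j,f}U_{ijf}^2R_j^\ell,\qquad u_i^\ell=a_i^\ell/\sqrt{R_i^\ell}.
$$

If $R_i^\ell=0$, then $a_i^\ell=0$ and we set $u_i^\ell=0$.

The energies depend only on the *magnitudes*, by which we mean the $|U_{ijf}|$ after the first layer. Condition on the magnitudes. Since the ReLU is positively homogeneous, the $u_i^\ell$ form a network of type (1). Its weights are independent signs times constants, and the squares of the constants entering a channel sum to at most 1. So Lemma 2 applies conditionally.

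For a fixed finite set of inputs, Khintchine's and Jensen's inequalities also give, by induction on $\ell$,

$$
\mathbb E\big(|u_i^\ell|^4\mid\text{magnitudes}\big)\le\text{const}.\tag{7}
$$

Let $\mathcal G$ be the set of nonzero, continuous, concave, nondecreasing functions on $[0,\infty)$ that vanish at 0. Each $g\in\mathcal G$ is subadditive, and $g(x)/x$ is nonincreasing. Functions $g$ may depend deterministically on $n$. Limits of random quantities are in probability unless stated otherwise.

Each channel of layer $\ell$ will be assigned an *origin* in $\{1,\dots,\ell\}$, determined by the magnitudes. It records the layer from which the channel was copied. With $M_j=\phi(u_j^\ell)\phi(u_j^\ell)^\top$, put

$$
T_r(g)=\sum_{j\text{ of origin }r}g(R_j^\ell),\qquad T=\sum_rT_r,\qquad G(g)=\sum_jg(R_j^\ell)M_j .
$$

Call layer $\ell$ *regular*, with deterministic kernels $B_1,\dots,B_\ell$ independent of $n$, if:

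- **(R1)** $\max_jR_j^\ell/\sum_jR_j^\ell\to0$, where $0/0=1$.
- **(R2)** For every sequence $g\in\mathcal G$ there are deterministic $N_r\ge0$, with sum $N>0$, such that $T_r(g)=N_r+o_P(N)$. Moreover, $G(g)=\sum_rN_rB_r+o_P(N)$ on every finite set of inputs.

Write $g^\sharp(x)=\mathbb E\,g(W^2x/s_\ell)$ and $\kappa(x)=\min(x,1)$. Primes on $T$, $G$ and $B$ refer to layer $\ell+1$. Appendix A.2 proves the following.

**Proposition 4.** *Assume (D), and let layer $\ell$ be regular. Suppose that $kT_r(\kappa^\sharp)\to\alpha_r$ for constants with sum $\alpha\in(0,\infty)$. Put*

$$
q=\sigma_b^2+\alpha,\qquad K=\sigma_b^2+\frac1k\sum_r\alpha_r\mathcal AB_r .
$$

*(i) Any fixed number of channels of layer $\ell+1$ converge in finite-dimensional distributions to independent centred GPs with kernel $K$. Their energies converge to $q$.*

*(ii) If $C=C_{\ell+1}\to\infty$, origins can be assigned so that layer $\ell+1$ is regular, with*

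$$
B'_{\ell+1}=\mathcal VK/q,\qquad B'_r=\mathcal AB_r/(2k)\quad(r\le\ell).
$$

*For every sequence $g\in\mathcal G$ there is a deterministic $\tau\ge Cg(q)$ such that $T'(g)/\tau\to1$ and, with $h=(\min(g,\tau)-g(q))_+$,*

$$
T'_{\ell+1}(g)=Cg(q)+o_P(\tau),\qquad T'_r(g)=Ck\,T_r(h^\sharp)+o_P(\tau)\quad(r\le\ell).\tag{8}
$$

The convergence in Theorem 3(a) now follows by induction.

**Induction base case.** Layer 1 is regular by the law of large numbers, with $T_1(g)=C_1g(1)$ and $B_1=\mathcal VK^1$.

**Induction step.** For fixed $n$, consider the lower median of $s_\ell\,kT(\kappa^\sharp)$ as a function of $s_\ell$. It is nondecreasing, and is $o(s_\ell)$ at infinity. By (R1), the number of positive energies diverges. So for large $n$ this median exceeds $s_\ell$ when $s_\ell$ is small.

A nondecreasing map of a compact interval into itself has a fixed point. We may therefore choose $s_\ell$ so that $kT(\kappa^\sharp)$ has median 1. This choice does not depend on any subsequence. By (R2), $kT(\kappa^\sharp)\to1$, and along a further subsequence each $kT_r(\kappa^\sharp)$ converges to a constant.

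Proposition 4 now gives (4), with coefficients that are not all zero. Each kernel $\mathcal A^{\ell-r+1}\mathcal VK^r$ has positive variances at images with no zero entry. Finally, $a_i=\sqrt{R_i}\,u_i$ with $R_i\to q$, so Lemma 2 gives tightness. ∎

### 3.3 Kernel for Student weights

We prove Theorem 3(c). Write $s=n\log n/\sigma_w^2$ and

$$
I(g)=\frac1{\log n}\int_1^n\frac{g(x)}{x^2}\,dx\le g(1).
$$

The induction hypothesis is that layer $\ell$ is regular with $B_\ell=\mathcal VK^\ell/q_\ell$, and that for every sequence $g\in\mathcal G$,

$$
T_\ell(g)=ng(q_\ell)+o_P(ng(1)),\qquad T_r(g)=nc_rI(g)+o_P(ng(1))\quad(r<\ell).\tag{9}
$$

Here $q_\ell>0$ and the $c_r$ are constants. Put $J^\ell=\sum_{r<\ell}c_rB_r$. The hypothesis holds for $\ell=1$ with $q_1=1$.

Since $m(x)\sim\log x$, we have, uniformly for $\min(1,q_\ell)\le x\le n$,

$$
\kappa^\sharp(x)=\frac xs\,m\Big(\frac sx\Big)=\frac{\sigma_w^2x}n\Big(1-\frac{\log x}{\log n}+o(1)\Big).
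$$

By (9), Proposition 4 applies with $\alpha_\ell=k\sigma_w^2q_\ell$ and $\alpha_r=k\sigma_w^2c_r/2$ for $r<\ell$. This gives the first line of (6).

Next take $g\in\mathcal G$ with $g(1)=1$, and let $q,\tau,h$ be as in the proposition. Uniformly for $0<x\le n$,

$$
h^\sharp(x)=\int_q^\infty\mathbb P(W^2>ys/x)\,dh(y)=(1+o(1))\frac{\beta x}n,
\qquad\beta=\frac{\sigma_w^2}{\log n}\int_q^\infty\frac{dh(y)}y .
$$

Integrating by parts, and using $g(y)\le y$ for $y\ge1$, gives

$$
\beta=\sigma_w^2I(g)+O\Big(\frac{1+|\log(\tau/n)|}{\log n}\Big).
$$

We can write $h=g_1-g_2$, where

$$
g_1(x)=\min\{g(x),\,xg(q)/q,\,\tau\},\qquad g_2(x)=g(q)\min(x/q,1)\tag{10}
$$

both belong to $\mathcal G$. Apply (9) to $g_1^\sharp$ and $g_2^\sharp$ and subtract. Since $ng_2^\sharp(1)=O(1)$,

$$
T_\ell(h^\sharp)=q_\ell\beta+o_P(1+\beta),\qquad T_r(h^\sharp)=c_r\beta+o_P(1+\beta).
$$

Summing (8) gives $\tau/n=O(1+\beta)=O(1+|\log(\tau/n)|)$. Also $\tau/n\ge\min(1,q)$. Hence $\tau\asymp n$ and $\beta=\sigma_w^2I(g)+o(1)$.

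Thus (8) gives (9) for the next layer, with $c'_\ell=k\sigma_w^2q_\ell$ and $c'_r=k\sigma_w^2c_r$ for $r<\ell$. Substituting $B'_r=\mathcal AB_r/(2k)$ gives the second line of (6). ∎

### 3.4 Efficiency and size of the correction

The same-location entries of $\mathcal AK$ and $\mathcal VK$ depend only on same-location entries of $K$. The efficient algorithm of Garriga-Alonso et al. therefore computes (6) with twice as many convolutions.

The correction grows with depth. In a dense network with $\sigma_b=0$ and $\sigma_w^2=2$, the standard variance is the same in every layer. Under (6), the variances follow $(K,J)\mapsto(K+J,\ K/2+J)$ and grow like $(1+1/\sqrt2)^\ell$.

## 4 Related work

GP limits go back to Neal (1996) for one hidden layer, and to Lee et al. (2018) and Matthews et al. (2018) for deep dense networks. Novak et al. (2019) and Yang (2019) cover pooling and general architectures with Gaussian weights. Hanin (2023) proves functional convergence for dense networks whose weights have all moments. Golikov and Yang (2022) treat non-Gaussian tensor programs, also with all moments.

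Section 2.2 follows the scheme of Bassetti and De Palma (2026): a conditional central limit theorem combined with an exchangeable law of large numbers. We replace their higher moments by uniform integrability. Their tightness proof uses the Kolmogorov–Chentsov criterion, which is where the input dimension enters. They also allow nonlinearities of polynomial growth, which we do not. Rates of convergence are known under stronger assumptions on the weights; see Celli (2026) and Agazzi et al. (2026).

Jung et al. (2023) obtain finite-dimensional limits for dense networks with weights in stable domains of attraction, including the Gaussian one. Their nonlinearities are bounded or sublinear, which excludes the ReLU. Bordino et al. (2023) study stable weights with linearly growing nonlinearities. We are not aware of an earlier appearance of (4), (5) or (6).

Lemma 2 adapts the Gaussian-comparison proof that Lipschitz maps preserve Donsker classes (van der Vaart and Wellner, 1996, §2.10). The energies are squared path norms (Neyshabur et al., 2015). Conditioning on magnitudes is familiar from self-normalised sums (Efron, 1969), and Appendix A.2 uses the classical principle of one big jump. The converse in Theorem 3(a) is a variant of a result of Maller (1981) on products.

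## 5 Conclusions and future work

The GP limit of a deep CNN holds in function space under Lindeberg's condition alone. For ReLU networks, GP behaviour extends to the whole symmetric domain of attraction of the normal law. The standard kernel survives on the strictly smaller class (5).

Several questions remain. Theorem 3(a) does not cover asymmetric weights or skip connections. Our necessity statements use the hidden layers, and we do not characterise Gaussianity of the output alone. We also give no rates of convergence.

## A Appendix

### A.1 Necessity of the tail conditions

The Gaussian bias can be removed from any limit below by dividing characteristic functions.

**Theorem 1, $2\Rightarrow1$.** Suppose inductively that Lindeberg's condition holds for the weights producing layers $2,\dots,\ell$. Then (3) and uniform integrability hold in layer $\ell$.

Choose an input and a location at which the sum in (2) has a positive diagonal entry. Let $h_{jf}$ be that coordinate of $\sigma_w\phi_f(a_j^\ell)$, and let $h_f$ be its analogue for $Z^\ell$. Put

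$$
\Psi_n(x)=C_\ell\big(\mathbb Ee^{ixW/\sqrt{C_\ell}}-1\big).
$$

We have $|\Psi_n(x)|\le x^2/2$ and $|\Psi_n'(x)|\le|x|$. So every subsequence has a further one along which $\Psi_n\to\Psi$ locally uniformly.

Uniform integrability gives $\max_{j,f}h_{jf}^2/C_\ell\to0$. The conditional characteristic function of the double sum, at argument 1, is therefore

$$
\exp\Big(\frac1{C_\ell}\sum_{j,f}\Psi_n(h_{jf})\Big)+o_P(1)\ \longrightarrow\ \exp\Big(\sum_f\mathbb E\Psi(h_f)\Big).
$$

By statement 2, this limit equals $\exp(-\sum_f\mathbb Eh_f^2/2)$. Since $\operatorname{Re}\Psi(x)\ge-x^2/2$, equality must hold at some $x\ne0$. With $y=xW/\sqrt{C_\ell}$, this says

$$
C_\ell\,\mathbb E\big(y^2/2-1+\cos y\big)\to0 .
$$

The integrand is nonnegative, and is at least $c_\varepsilon y^2$ on $|y|\ge\varepsilon$ for some $c_\varepsilon>0$. Lindeberg's condition follows. ∎

**Theorem 3(a), converse.** Fix a location and an image with no zero entry. The second-layer value without its bias is a multiple of a sum of $n$ independent copies of $\xi=\sum_fW_fh_f$. Here the $h_f\ge0$ are square-integrable, independent of the $W_f$, and not all zero.

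The subsequential limits are nondegenerate Gaussians. Dividing the sum by the median of its absolute value gives convergence along the whole sequence. So $\xi$ satisfies (D).

Choose $f$ and $c>0$ with $\mathbb P(h_f>c)\ge c$. Symmetry and the bound $\xi^2\le k\sum_fW_f^2h_f^2$ give, respectively,

$$
\mathbb P(\xi^2>c^2x)\ge\frac c2\,\mathbb P(W^2>x),\qquad
\mathbb E\min(\xi^2,c^2x)\le m(x)\sum_f\mathbb E\max(kh_f^2,c^2).
$$

Hence $W$ satisfies (D). ∎

### A.2 Proof of Proposition 4

Write $\mathbb E_\ell$ and $\mathbb P_\ell$ for conditioning on the first $\ell$ layers. Fix finitely many inputs and one channel of layer $\ell+1$, whose index we drop. For an edge $e=(j,f)$, let $\epsilon_e$ be the sign of its weight, and put $Y_e=U_e^2R_j^\ell$ and $v_e=S_f\phi(u_j^\ell)$. Then

$$
R=\sigma_b^2+\sum_eY_e,\qquad a=b\mathbf 1+\sum_e\epsilon_e\sqrt{Y_e}\,v_e,\qquad M=\phi(u)\phi(u)^\top .
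$$

We use (7) through the following observation.

**(∗)** Let $\Theta$ be a function of the magnitudes up to layer $\ell+1$. If $\Xi\ge0$ and $\mathbb E(\Xi\mid\text{magnitudes})\le\text{const}\cdot\Theta$, then $\mathbb E_\ell\Xi=O_P(\mathbb E_\ell\Theta)$.

Indeed, $\mathbb E_\ell\Theta$ depends only on the magnitudes up to layer $\ell$, and Markov's inequality applies conditionally on them.

**Step 1: a typical channel.** Let $R_*=\max_jR_j^\ell$. By concavity and (R1),

$$
\kappa^\sharp(R_*)\le T(\kappa^\sharp)\,R_*\Big/\sum_jR_j^\ell\to0 .
$$

So $R_*/s_\ell\to0$. By (D), for each $\varepsilon>0$ there is a random $\delta_n\to0$ such that

$$
\mathbb P_\ell(Y_e>\theta)\le\delta_n\,\mathbb E_\ell\min(Y_e/\theta,1)\qquad\text{for all }e\text{ and all }\theta\ge\varepsilon.\tag{11}
$$

Since $\sum_e\mathbb E_\ell\kappa(Y_e)=kT(\kappa^\sharp)\to\alpha$, it follows that

$$
\sum_e\mathbb P_\ell(Y_e>\varepsilon)\to0\quad\text{for every }\varepsilon>0,\qquad\sum_e\mathbb E_\ell\kappa(Y_e)^2\to0 .
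$$

Let $H=\{e:Y_e>q\}$ be the set of *heavy* edges, and let $D=\sigma_b^2+\sum_{e\notin H}Y_e$. The conditional mean of $D$ tends to $q$, and its conditional variance tends to zero. Thus

$$
\mathbb E_\ell|H|\to0,\qquad\mathbb E_\ell|D-q|\to0,\qquad R\to q.\tag{12}
$$

With probability tending to one, $a=b\mathbf 1+\sum_e\epsilon_e\sqrt{\kappa(Y_e)}\,v_e$. The right side has conditional covariance $\sigma_b^2+\mathcal AG(\kappa^\sharp)\to K$. Its Lyapunov sum $\sum_e\mathbb E_\ell\kappa(Y_e)^2|v_e|^4$ vanishes by (7) and (∗). So the conditional law of $a$ converges to $\mathcal N(0,K)$. The channels are conditionally independent, which proves (i).

By (7), $\mathbb E_\ell|u|^4=O_P(1)$. We therefore also have

$$
\mathbb E_\ell\big[M\,\mathbb 1\{H=\emptyset\}\big]\to\mathcal VK/q.\tag{13}
$$

**Step 2: a channel with a heavy edge.** If $H$ is empty, give the channel origin $\ell+1$. Otherwise give it the origin of the channel feeding its largest $Y_e$, breaking ties in a fixed order.

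For bounded $g\in\mathcal G$, put $h=(g-g(q))_+$ and $\Lambda=\Lambda(g)=g(q)+kT(h^\sharp)$. We claim that

$$
\begin{aligned}
\mathbb E_\ell\big[g(R)\mathbb 1\{\text{origin}=\ell+1\}\big]&=g(q)+o_P(\Lambda),\\
\mathbb E_\ell\big[g(R)\mathbb 1\{\text{origin}=r\}\big]&=kT_r(h^\sharp)+o_P(\Lambda)\qquad(r\le\ell),\\
\mathbb E_\ell\big[g(R)M\big]&=g(q)\,\mathcal VK/q+\tfrac12\mathcal AG(h^\sharp)+o_P(\Lambda).
\end{aligned}\tag{14}
$$

On $\{H=\emptyset\}$ we have $R=D$, and $|g(D)-g(q)|\le g(q)|D/q-1|$ always holds. By (12), (13) and (∗), this event contributes the terms containing $g(q)$.

For the other event, subadditivity gives $g(R)\le g(D)+\sum_{e\in H}g(Y_e)$, so $\mathbb E_\ell g(R)=O_P(\Lambda)$. Let $\Delta=\sum_{e\in H}g(R-Y_e)$. Since $R-Y_e$ is conditionally independent of $Y_e$,

$$
\mathbb E_\ell\Delta\le\mathbb E_\ell|H|\cdot\mathbb E_\ell g(R)=o_P(\Lambda).
$$

Every heavy edge except the largest satisfies $R\le2(R-Y_e)$. This and subadditivity give

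$$
g(R)(|H|-1)_+\le2\Delta,\qquad\sum_{e\in H}|g(R)-h(Y_e)|\le\Delta+g(q)|H|.\tag{15}
$$

Both right sides have conditional mean $o_P(\Lambda)$. As $h(Y_e)=0$ for $e\notin H$, the second line of (14) follows.

For the third line, $v_e\ge0$ implies $\phi(\epsilon_ev_e)=\mathbb 1\{\epsilon_e=1\}v_e$. Given the magnitudes, $u-\epsilon_ev_e$ has $L^2$ norm at most a constant times $\sqrt{(R-Y_e)/R}$. By (7), a bound of the same form holds for the conditional mean of $\|M-\mathbb 1\{\epsilon_e=1\}v_ev_e^\top\|$.

Concavity gives $g(R)(R-Y_e)/R\le g(R-Y_e)$. By Cauchy–Schwarz and (15),

$$
\mathbb E_\ell\sum_{e\in H}g(R)\sqrt{\frac{R-Y_e}R}\le\Big(\mathbb E_\ell\big[g(R)|H|\big]\;\mathbb E_\ell\Delta\Big)^{1/2}=o_P(\Lambda).
$$

Using (15) and (∗), we may therefore replace $g(R)M\,\mathbb 1\{H\ne\emptyset\}$ by $\sum_eh(Y_e)\mathbb 1\{\epsilon_e=1\}v_ev_e^\top$. The latter has conditional mean $\tfrac12\mathcal AG(h^\sharp)$. This proves (14).

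**Step 3: the truncation level.** Now let $g\in\mathcal G$ be arbitrary, and write $g_\tau=\min(g,\tau)$. For fixed $n$, the map

$$
\tau\mapsto C\cdot\text{(lower median of }\Lambda(g_\tau))
$$

is nondecreasing on $[g(q),\infty)$. It is at least $Cg(q)$, and is $o(\tau)$ at infinity by dominated convergence. Let $\tau\ge Cg(q)$ be a fixed point, and write $\Lambda=\Lambda(g_\tau)$.

Decompose $h=(g_\tau-g(q))_+=g_1-g_2$ as in (10). We have $T(g_2^\sharp)=O_P(g(q))$, and hence $T(g_1^\sharp)=O_P(\Lambda)$. Apply (R2) to $g_1^\sharp$ and $g_2^\sharp$. Each $T_r(h^\sharp)$ is then deterministic up to $o_P(\Lambda)$, so the ratio of $\Lambda$ to its median tends to 1. We obtain

$$
C\Lambda/\tau\to1,\qquad G(h^\sharp)=\sum_rT_r(h^\sharp)B_r+o_P(\tau/C).\tag{16}
$$

**Step 4: no channel dominates.** Fix $0<\varepsilon<1/2$. For large $n$ we have $\varepsilon\tau>g(q)$. If $g$ exceeds $\varepsilon\tau$ somewhere, choose $\theta>q$ with $g(\theta)=\varepsilon\tau$. Concavity gives $g_1(x)\ge\varepsilon\tau\min(x/\theta,1)$. By (11),

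$$
\Lambda(g_\tau)-\Lambda(g_{\varepsilon\tau})\le\tau\sum_e\mathbb P_\ell(Y_e>\theta)\le\frac{\delta_n}\varepsilon\,kT(g_1^\sharp)=o_P(\tau/C).
$$

If $g$ never exceeds $\varepsilon\tau$, the left side is zero.

Summing (14) over origins, for $g_\tau$ and for $g_{\varepsilon\tau}$, yields $\mathbb E_\ell[g_\tau(R)-g_{\varepsilon\tau}(R)]=o_P(\tau/C)$. Therefore

$$
C\,\mathbb P_\ell\big(g(R)>2\varepsilon\tau\big)\to0.\tag{17}
$$

**Step 5: summing over channels.** Let $\zeta=g_\tau(R)/\tau\in[0,1]$. By (14), (16) and (17), $C\,\mathbb E_\ell\zeta\to1$ and $C\,\mathbb E_\ell\zeta^2\to0$. By (7) and (∗), also $C\,\mathbb E_\ell[\zeta^2\|M\|^2]\to0$.

The channels are conditionally i.i.d. Chebyshev's inequality shows that $T'_r(g_\tau)$ and $G'(g_\tau)$ equal their conditional means up to $o_P(\tau)$. By (17), $\max_ig(R_i)=o_P(\tau)$, so we may replace $g_\tau$ by $g$.

Now (14) and (16) give (8), $T'(g)/\tau\to1$, and (R2) with the stated kernels. Taking $g(x)=x$ gives (R1). ∎

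### A.3 When the kernel is the standard one

We prove Theorem 3(b).

**Sufficiency.** Condition (5) implies that $m$ is slowly varying. There are $O(n^2)$ weights, and $\mathbb P(W^2>n^3)\le m(n^3)/n^3=o(n^{-2})$. With probability tending to one, replacing $W$ by $W\mathbb 1\{W^2\le n^3\}$ therefore leaves the network unchanged.

Let $v_n$ be the variance of the truncated weight. By (D) and (5), both $v_n$ and $\mathbb EW^2\mathbb 1\{W^2\le\sqrt n\}$ are asymptotic to $m(n)$. So the truncated weight divided by $\sqrt{v_n}$ satisfies Lindeberg's condition. Theorem 1 applies with $s_\ell=nv_n/\sigma_w^2$.

**Necessity.** By part (a), condition (D) holds.

*The kernels $\mathcal A\mathcal VK^2$ and $\mathcal A^2\mathcal VK^1$ are linearly independent.* Consider same-location entries, and let $X$ have no zero entry.

- If $\sigma_b=0$, the second kernel is positive at $(X,X)$ and zero at $(X,-X)$. The first is positive at $(X,-X)$.
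- If $\sigma_b>0$, let $y(t)$ be the second kernel at $(tX,tX)$. It is strictly increasing for $t\in[0,1]$. The first kernel there equals $\sigma_w^2y(t)/2$ plus a positive constant.

*Proposition 4 applies to the given scales.* At $\ell=1$ and then at $\ell=2$, compare the given scale with the one constructed in Section 3.2. Both produce nondegenerate limits along subsequences, so their ratio stays bounded away from zero and infinity. By (R2), the hypothesis of the proposition holds along a further subsequence.

Let $g(x)=\mathbb E\min(W^2x/s_2,1)$, and let $q,\tau,h$ come from the proposition at $\ell=1$. Match the resulting kernels of layers 2 and 3 with the standard ones. By (8) and linear independence,

$$
\frac{n\,m(s_1)}{s_1}\to\sigma_w^2,\qquad
\frac{ng(q)}q=\frac{n\,m(s_2/q)}{s_2}\to\sigma_w^2,\qquad
n^2\,\mathbb E\,h(W^2/s_1)\to0 .
$$

Here $q=\sigma_b^2+k\sigma_w^2$, and $\tau$ has a positive limit. Since $g\le1$ and $g(q)\to0$, we have $h\ge c\,(g-g(q))_+$ for some $c>0$. Also $n\,\mathbb P(W^2>qs_1)\to0$ by (D). Hence

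$$
n^2\,\mathbb E\big[g(W^2/s_1)\,\mathbb 1\{W^2>qs_1\}\big]\to0.\tag{18}
$$

The first two limits above and (18) do not depend on the subsequence, so they hold along all $n$. As $x/m(x)$ is regularly varying with index 1, we get $s_1(n)\sim s_2(n)\sim s_1(n+1)$.

For $\rho\ge1$ we have $\min(xy,1)\ge\min(x,\rho)\min(y,1/\rho)$. So the expectation in (18) is at least

$$
\big(m(s_1\rho)-m(qs_1)\big)\,m(s_2/\rho)\big/(s_1s_2).
$$

Now use $m(qs_1)\sim m(s_1)$, together with $1\le m(tx)/m(x)\le t$ for $t\ge1$. We conclude that

$$
\sup_{\rho\ge1}\frac{\big(m(s\rho)-m(s)\big)\,m(s/\rho)}{m(s)^2}\to0\tag{19}
$$

as $s\to\infty$ through all real values.

*Condition (19) implies (5).* If $m$ is bounded, (5) is immediate. Otherwise put $F(x)=m(e^x)$ and fix $\lambda>1$. For large $i$, define $x_i$ by $F(x_i)=\lambda^i$, and put $d_i=x_{i+1}-x_i$.

For $x\in[x_{i+1},x_{i+2}]$ we have $F(x-d_i)\ge\lambda^i$ and $F(x)\le\lambda^{i+2}$. By (19), $F(x+d_i)-F(x)=o(\lambda^i)$ uniformly on this interval. Across the interval, $F$ increases by $(\lambda^2-\lambda)\lambda^i$. Hence $d_{i+1}/d_i\to\infty$, and so $x_{i+1}/x_i\to\infty$.

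For large $x$, the interval $[x,2x]$ therefore contains at most one $x_i$, which gives $F(2x)/F(x)\le\lambda^2$. Since $\lambda>1$ was arbitrary, (5) follows. ∎
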